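\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{{\cal G}}
\newcommand{\E}{{\cal E}}
\newcommand{\ii}{\hat{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title{Topology Estimation in Meshed Power Grids without Phase Angles: Guarantees on Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most meters in a power grid record voltage magnitudes but no phase angles. This article determines what magnitudes alone reveal about a meshed grid with unknown and unequal $r/x$ ratios. We consider the linear coupled power flow model, a grid fed through a substation transformer, and unobserved independent injections with non-degenerate higher cumulants. Gaussian noise of any covariance is allowed. For every topology and all line impedances, we characterize the grids that give the same distribution of magnitudes. Generically they form a family with one complex parameter per feeder, whose members can have different topologies. We then give a necessary and sufficient condition on the graph for it to be the unique sparsest topology in the family for almost all impedances. The condition holds for every radial feeder and for every feeder with a chordless cycle of length at least four, however many triangles it has. For bounded degree, we recover the topology in polynomial time from cumulants whose order does not depend on the number of buses $N$. If loads switch sparsely and meters are noiseless, $O(N\log N)$ samples suffice.
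\end{abstract}

\section{Introduction}
Switching changes the set of energized lines in a grid, and at medium and low voltage the operator often has no reliable record of the result. The topology must then be inferred from measurements at the buses. Phase angles require synchronized phasor units, which are scarce. Voltage magnitudes are recorded by ordinary smart meters. We ask whether magnitudes suffice when the grid has cycles and neither injections nor line parameters are known.

\subsection{Prior Work}
For radial grids the answer is positive. Bolognani et al.~\cite{bol} use the inverse covariance of magnitudes when all lines share one $r/x$ ratio, and Deka, Backhaus and Chertkov~\cite{tcns} allow arbitrary ratios.

For meshed grids, the closest work is that of Deka, Talukdar, Chertkov and Salapaka~\cite{src,jour}. They recover every triangle-free grid from the inverse covariance of magnitudes \emph{and} angles. They remark in \cite{src} that the angles can be dropped if $r/x$ is uniform, and that otherwise the graphical model of magnitudes may acquire further edges.

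Other methods for meshed grids rest on an approximate graphical model~\cite{liao} or need current or power measurements~\cite{bro,rin}. Verification from magnitudes assumes known impedances and injection statistics~\cite{cav}. Blind source separation has been applied to injection data~\cite{grotas}. See \cite{tut} for a survey. We know of no exact guarantee from magnitudes alone for meshed grids with unequal ratios.

\subsection{Contribution}
We prove three results.
\begin{itemize}
\item Magnitudes determine the impedance matrix $R+\ii X$ up to the change $R+\ii X\mapsto\tau R+\ii X$, with one complex $\tau$ for each irreducible block of $R$ (Theorem~\ref{thm:class}). This ambiguity is unavoidable. It preserves radial topologies, but it can create or delete lines of a meshed grid.
\item We list the topologies that can arise in this way (Theorem~\ref{thm:list}). Our main result, Theorem~\ref{thm:main}, then characterizes the graphs that are generically their own unique sparsest explanation. They include all triangle-free graphs. In every exception, the biconnected components together lack at most one line of being complete.
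\item We give a recovery algorithm that runs in polynomial time for bounded degree (Theorem~\ref{thm:alg}), and a sample bound for sparse switching (Theorem~\ref{thm:switch}).
\end{itemize}
Unlike \cite{src}, we need non-Gaussian injections and a transformer at the substation.

Several tools are borrowed. Isolating one source by directional derivatives is the classical Darmois--Skitovich argument~\cite{klr}, applied here to two-dimensional sources as in \cite{cardoso}. Flattened cumulants are used to separate more sources than sensors in \cite{foobi}. Our eigenvector step is Jennrich's method~\cite{lra}, and our labelling step resembles that of \cite{lingam}. Section~\ref{sec:sparse} uses the parallel sum of matrices~\cite{ad}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:dist} analyzes the distribution of magnitudes. Section~\ref{sec:sparse} proves the main result. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes.

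\section{Power Grid: Structure and Magnitude Model}\label{sec:model}
\textbf{Structure}: The grid is a connected simple graph $\G$ with buses $0,1,\dots,N$, where $N\ge2$, and line set $\E$. Line $(ij)$ has impedance $z_{ij}=r_{ij}+\ii x_{ij}$, where $\ii^2=-1$, and admittance $y_{ij}=1/z_{ij}$. The substation bus $0$ has no injection of its own. A transformer of impedance $z_0$, not counted in $\E$, ties it to an ideal source.

A \emph{feeder} is a connected component of $\G-0$. A \emph{block} is a maximal biconnected subgraph of $\G$, where a bridge counts as a block with two buses. The \emph{completion} $\widehat\G$, with line set $\widehat\E$, joins every two buses that share a block. The \emph{deficiency} of $\G$ is
\[
\delta(\G)=|\widehat\E|-|\E|.
\]

\textbf{Assumption 1}: Every line satisfies $0\le\arg z_{ij}<\arg z_0\le\pi/2$.

Thus the transformer has a larger $x/r$ ratio than the lines, as is usual in distribution grids.

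Let $e_1,\dots,e_N$ be the unit vectors, $e_0=0$ and $b_{ij}=e_i-e_j$. For complex line weights $\sigma$, the reduced Laplacian is $Y(\sigma)=\sum_{(ij)}\sigma_{ij}b_{ij}b_{ij}^T$. The real part of $Y(y)$ is positive definite, so we can define
\[
Z=Y(y)^{-1}=R+\ii X,
\]
with $R,X$ real and symmetric. For real $t\neq0$ and $a=Zt$, we have $t^TRt=\sum_{(ij)}\re(y_{ij})|b_{ij}^Ta|^2>0$. Hence $R$ is positive definite.

\textbf{Linear Coupled Power Flow (LC-PF) model}~\cite{src,tcns}: The fluctuations of magnitudes $v$, angles $\theta$, and active and reactive injections $p,q$ satisfy
\[
v_i+\ii\theta_i=\sum_{k=1}^N(z_0+Z_{ik})(p_k-\ii q_k),\qquad Z_{0k}=0 .
\]
Multiply all impedances by $\ii/z_0$ and divide each $p_k-\ii q_k$ by the same number. This preserves the voltages, the topology and all our assumptions. We therefore normalize every grid so that $z_0=\ii$. Then
\begin{equation}\label{eq:pf}
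v_0=\sum_{k=1}^Nq_k,\qquad v_i=v_0+(Rp+Xq)_i\quad(i\ge1).
\end{equation}
Assumption 1 now reads $r_{ij}>0$, $x_{ij}\ge0$. We call such lines \emph{admissible}. `Almost all impedances' means all admissible impedances outside a set of Lebesgue measure zero.

\textbf{Transfer impedances}: For lines $(im)$ and $(jn)$, put $\Gamma_{im,jn}(\sigma)=b_{im}^TY(\sigma)^{-1}b_{jn}$. We use a standard fact.

\begin{lemma}\label{lem:transfer}
The rational function $\Gamma_{im,jn}$ is identically zero if and only if the two lines lie in different blocks.
\end{lemma}
\begin{proof}
For positive weights, a current driven between the ends of a line stays in the block of that line. It causes no voltage drop on lines of other blocks. Conversely, two distinct lines of one block lie on a cycle, say of length $L$. Extend it to a connected spanning subgraph with no other cycle. With weight $1$ on that subgraph and $0$ elsewhere, $\Gamma=\pm1/L$. If the lines coincide, $\Gamma\ne0$ for positive weights.
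\end{proof}

\section{Distribution of Voltage Magnitudes}\label{sec:dist}
\textbf{Assumption 2}: The pairs $(p_k,q_k)$ are independent across buses. The observer sees $(v_0,\dots,v_N)$ plus a Gaussian vector that is independent of the injections and has arbitrary, unknown covariance.

The Gaussian vector may be zero. It can represent meter noise, or an additional Gaussian part of the loads with any correlation between buses.

Fix $d\ge2$ and suppose that moments of order $2d$ exist. Let $P_k(a,b)$ be the cumulant of order $2d$ of $ap_k+bq_k$. It is a binary form of degree $2d$. Its coefficients form the Hankel matrix
\[
H_k(m,n)=\partial_a^{2d-m-n}\partial_b^{m+n}P_k/(2d)!,\qquad0\le m,n\le d .
\]
We call the injections \emph{$d$-rich} if every $H_k$ is nonsingular. In that case no nonzero homogeneous constant-coefficient differential operator of order at most $d$ annihilates $P_k$.

Richness is a generic condition on the cumulants. It also holds in a natural model of appliance switching. If $(p_k,q_k)$ is compound Poisson with jump measure $\nu$, then $H_k(m,n)=\int p^{2d-m-n}q^{m+n}\,d\nu$. This matrix is positive definite whenever the jumps have more than $d$ distinct ratios $q:p$.

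Introduce variables $t_0$ and $t=(t_1,\dots,t_N)$, and the linear forms
\[
s_k=(Rt)_k,\qquad l_k=t_0+(Xt)_k .
\]
We call $W_k=\spn\{s_k,l_k\}$ the \emph{plane} of bus $k$. The forms in $W_k$ that do not involve $t_0$ are the multiples of $s_k$. The $s_k$ are linearly independent, so the $N$ planes are distinct. By (\ref{eq:pf}),
\begin{equation}\label{eq:form}
t_0v_0+\sum_{i\ge1}t_i(v_i-v_0)=\sum_k(p_ks_k+q_kl_k).
\end{equation}
Gaussian noise does not affect the cumulant of order $2d$ of this quantity. The observed distribution therefore determines the polynomial
\begin{equation}\label{eq:cum}
\kappa(t_0,t)=\sum_kP_k(s_k,l_k).
\end{equation}

Call a second grid on the same buses \emph{equivalent} to the true one if it satisfies Assumption 1 and produces the same observed distribution for some injections and noise that satisfy Assumption 2. Its injections need not be rich.

\begin{theorem}\label{thm:class}
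Consider any grid under Assumptions 1 and 2, with injections that are $d$-rich for some $d\ge2N$. A grid with admissible lines and impedance matrix $Z'$ is equivalent to it if and only if
\[
Z'=RT+\ii X
\]
for a diagonal matrix $T$ that commutes with $R$ and whose diagonal entries have positive real part.
\end{theorem}
\begin{proof}
Suppose $T=\diag(\alpha_k+\ii\beta_k)$ is of this kind. Put $p_k'=(p_k-\beta_kq_k)/\alpha_k$ and $q'=q$. Then $R'p'+X'q'=Rp+Xq$, so the magnitudes agree sample by sample.

Conversely, take an equivalent grid. Its injections have moments of order $2d$, since independent summands inherit the finite moments of their sum. Thus
\begin{equation}\label{eq:two}
\sum_kP_k(s_k,l_k)=\sum_jP_j'(s_j',l_j').
\end{equation}
Suppose that $W_k$ differs from every $W_j'$. For each of the other $2N-1$ planes in (\ref{eq:two}), pick a vector at which all forms of that plane vanish but some form of $W_k$ does not. Differentiate (\ref{eq:two}) along all these vectors. Every term except $P_k$ is removed. So a nonzero operator of order $2N-1$ annihilates $P_k$, contrary to richness.

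As the $W_k$ are distinct, $W_j'=W_{\pi(j)}$ for a permutation $\pi$. Comparing coefficients of $t_0$ gives
\[
s_j'=\alpha_js_{\pi(j)},\qquad l_j'=l_{\pi(j)}+\beta_js_{\pi(j)},\qquad\alpha_j\neq0 .
\]
Hence $R^{-1}R'$ is a permutation matrix times $\diag(\alpha)$. A cycle of $\pi$ of length $m$ contributes all $m$-th roots of a nonzero number to its spectrum. This spectrum is positive, because $R$ and $R'$ are positive definite. So $\pi$ is the identity and every $\alpha_j>0$. Thus $Z'=RT+\ii X$, and symmetry of $Z'$ gives $RT=TR$.
\end{proof}

The matrix $Z$ is block diagonal over the feeders. Within a feeder, all entries of $R$ are positive when the lines are purely resistive. Being rational functions of $r$ and $x$, they are nonzero for almost all impedances. Then $T$ is constant on each feeder, and the feeders can be analyzed separately. \emph{From now on $\G$ has one feeder.}

\section{Topology Identification using Sparsity}\label{sec:sparse}
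By Theorem~\ref{thm:class}, we must study the family
\[
Z(\tau)=\tau R+\ii X,\qquad\re\tau>0,
\]
in which the true grid is $\tau=1$. Each $Z(\tau)$ is invertible, as its real part is positive definite. There are unique weights $y_{ij}(\tau)$ on all pairs of buses whose reduced Laplacian is $Z(\tau)^{-1}$. Let $\G_\tau$ be the graph of the nonzero weights, whether or not they are admissible. It is connected, since its reduced Laplacian is invertible.

\subsection{Topologies with the Same Magnitudes}
For weights $\xi$ on $\E$, extended by zero to other pairs, let $c_i(\xi)=\sum_m\xi_{im}b_{im}$. For $i\ge1$ this is column $i$ of $Y(\xi)$, and $c_0=-\sum_{i\ge1}c_i$. Consequently
\begin{equation}\label{eq:col}
c_i(\sigma)^TY(\sigma)^{-1}c_j(\xi)=-\xi_{ij}\qquad(i\ne j).
\end{equation}
For $\tau\ne1$, put
\begin{equation}\label{eq:sub}
\xi=\frac{2y}{\tau+1},\qquad\eta=\frac{2\bar y}{\tau-1},\qquad\sigma=\xi+\eta .
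\end{equation}
Then $Z(\tau)=Y(\xi)^{-1}+Y(\eta)^{-1}$. So $Y(\sigma)=Y(\xi)Z(\tau)Y(\eta)$ is invertible, and
\[
Z(\tau)^{-1}=Y(\xi)-Y(\xi)Y(\sigma)^{-1}Y(\xi).
\]
It follows that $y_{ij}(\tau)=F_{ij}(\xi,\sigma)$ for all distinct buses $i,j$, including bus $0$, where
\begin{align}
F_{ij}(\xi,\sigma)&=\xi_{ij}+c_i(\xi)^TY(\sigma)^{-1}c_j(\xi)\nonumber\\
&=\xi_{ij}+\sum_{(im),(jn)\in\E}\Gamma_{im,jn}(\sigma)\,\xi_{im}\xi_{jn}.\label{eq:F}
\end{align}
If $\xi$ and $\sigma$ are treated as independent variables, each weight is only quadratic in $\xi$, whatever the size of the grid. This lets us decide which weights can vanish together.

\begin{theorem}\label{thm:list}
(a) For all impedances and all $\tau$, we have $\G_\tau\subseteq\widehat\G$. Moreover, $\G_\tau$ contains every block of $\G$ with at most three buses.

(b) For almost all impedances, the following holds for every $\tau$. Either $\G\subseteq\G_\tau$, or $\G_\tau$ is $\widehat\G$ with exactly one line removed.
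\end{theorem}
\begin{proof}
(a) If $i$ and $j$ share no block, then $F_{ij}\equiv0$ by Lemma~\ref{lem:transfer}. So $\G_\tau\subseteq\widehat\G$. Being connected, $\G_\tau$ contains all bridges.

Let $\{i,j,m\}$ be a triangular block. Then
\[
\zeta=b_{im}^TZb_{jm}=\frac{z_{im}z_{jm}}{z_{im}+z_{jm}+z_{ij}}\ne0 .
\]
As $\re\tau>0$, also $b_{im}^TZ(\tau)b_{jm}=\tau\re\zeta+\ii\operatorname{Im}\zeta\ne0$. If $(ij)$ were missing from $\G_\tau$, then $(im)$ and $(jm)$ would be bridges of $\G_\tau$. This number would then vanish by Lemma~\ref{lem:transfer}.

(b) Regard each $F_f$, $f\in\widehat\E$, as a polynomial in $\xi$ over the unique factorization domain $\mathbb C[\sigma,1/\det Y(\sigma)]$. If $f\in\E$, its linear part is $\xi_f$. If $f\notin\E$, it is a quadratic form. This form is nonzero by Lemma~\ref{lem:transfer}, since the monomials in (\ref{eq:F}) are then distinct.

Let $e=(ij)\in\E$ be a line that is not a bridge. We claim that $F_e$ is irreducible. The block of $e$ contains lines $(im)$ and $(jn)$ other than $e$. By Lemma~\ref{lem:transfer}, $F_e$ contains the monomial $\xi_{im}\xi_{jn}$. So $F_e$ has degree two and is not divisible by $\xi_e$. It has no constant term and has linear part $\xi_e$. If it were a product of two factors of degree one, one factor would therefore be a multiple of $\xi_e$, which is impossible. A factor of degree zero divides the coefficient $1$ of $\xi_e$, so it is a unit. The claim follows.

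Let $f\in\widehat\E$, $f\ne e$. If $F_e$ divided $F_f$, the quotient would be nonzero and free of $\xi$. Then $F_f$ would have a linear term in $\xi_e$, which it does not. Hence the set
\[
\begin{aligned}
{\cal S}=\{(\xi,\eta):\ &\det Y(\xi+\eta)\ne0,\\
&F_e(\xi,\xi+\eta)=F_f(\xi,\xi+\eta)=0\}
\end{aligned}
\]
has complex dimension at most $2|\E|-2$. The image of ${\cal S}\times(\mathbb C\setminus\{0\})$ under $(\xi,\eta,\mu)\mapsto(\xi,\mu\eta)$ has dimension at most $2|\E|-1$. So some nonzero polynomial $\Phi_{ef}$ vanishes on this image.

Suppose $y_e(\tau)=y_f(\tau)=0$. Then $\tau\ne1$, and the point $(\xi,\eta)$ of (\ref{eq:sub}) lies in $\cal S$. The set $\cal S$ is invariant under scaling, since each $F$ is jointly homogeneous in $(\xi,\sigma)$. Thus $(y,\frac{\tau+1}{\tau-1}\bar y)\in\cal S$, and so $\Phi_{ef}(y,\bar y)=0$.

Now $\Phi_{ef}(y,\bar y)$ is a nonzero polynomial in the real and imaginary parts of $y$. Exclude its zero set for each of the finitely many pairs $e,f$. For the remaining impedances, whenever a line of $\G$ disappears, every other pair in $\widehat\E$ is present.
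\end{proof}

\subsection{Necessary and Sufficient Condition for Exact Recovery}
We call a grid \emph{recoverable} if every equivalent grid with a different topology has strictly more lines.

\begin{theorem}\label{thm:main}
Let $\G$ have one feeder, and let the injections be as in Theorem~\ref{thm:class}. The grid is recoverable for almost all impedances if and only if
\begin{equation}\label{eq:cond}
\delta(\G)\ge2\ \text{ or every block has at most three buses.}
\end{equation}
If (\ref{eq:cond}) fails, the grid is not recoverable on a nonempty open set of impedances.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} For almost all impedances, every equivalent grid has topology $\G_\tau$ for some $\tau$. If all blocks have at most three buses, Theorem~\ref{thm:list}(a) gives $\G_\tau=\G$. If $\delta(\G)\ge2$, then by Theorem~\ref{thm:list}(b) either $\G_\tau$ contains $\G$ or it has $|\widehat\E|-1>|\E|$ lines.

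\emph{Necessity.} Suppose that (\ref{eq:cond}) fails. Then some block contains four buses $i,j,k,l$ with $\widehat\E\setminus\E\subseteq\{(kl)\}$. Delete $(ij)$ to obtain $\G^0$. A complete graph on at least four vertices stays biconnected when two disjoint edges are removed. So $\G^0$ has the same completion as $\G$.

Give $\G^0$ the admittances $y=\omega(g+\ii\epsilon h)$, where $\omega=e^{-\ii\pi/4}$, $g$ is positive, $h$ is real and $\epsilon>0$ is small. All lines then have $r,x>0$. The derivative of $Z(\tau)^{-1}$ at $\tau=1$ is $-\frac12\big(Y(y)+Y(y)\bar ZY(y)\big)$. Also $y=\omega^2\bar y+2\ii\epsilon\omega h$. By (\ref{eq:col}), for any pair $(mn)$ that is not a line of $\G^0$, the derivative of $y_{mn}(\tau)$ at $1$ is
\begin{align*}
\dot y_{mn}&=\tfrac12c_m(y)^T\bar Zc_n(y)=-2\epsilon^2\omega^2c_m(h)^T\bar Zc_n(h)\\
&=-2\epsilon^2\omega^3\big(F_{mn}(h,g)+O(\epsilon)\big).
\end{align*}
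Let $h$ be supported on $(ik),(jk),(il)$, with $h_{ik}=1$. Then
\begin{align*}
F_{ij}(h,g)&=h_{jk}\big(\Gamma_{ik,jk}(g)+h_{il}\Gamma_{il,jk}(g)\big),\\
F_{kl}(h,g)&=h_{il}\big(\Gamma_{ki,li}(g)+h_{jk}\Gamma_{kj,li}(g)\big).
\end{align*}
By Lemma~\ref{lem:transfer}, we can choose $g$ so that $\Gamma_{ik,jk}$ and $\Gamma_{ki,li}$ are nonzero. Choose small nonzero $h_{jk},h_{il}$ so that the two displayed real numbers have opposite signs. For small $\epsilon$ we get $\dot y_{ij}\neq0$. If $(kl)\notin\E$, the ratio $\rho=-\dot y_{kl}/\dot y_{ij}$ is also close to a positive real number.

Now restore $(ij)$ with admittance $\omega u$, where $u>0$ is small. By the implicit function theorem, $y_{ij}(\tau)$ has a simple zero
\[
\tau_*=1-\omega u/\dot y_{ij}+O(u^2).
\]
At $\tau_*$, all lines of $\G^0$ still have $r,x>0$. If $(kl)\notin\E$, then $y_{kl}(1)=0$ for every $u$. So $y_{kl}(\tau_*)=\rho\,\omega u+O(u^2)$, which is also a line with $r,x>0$.

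Thus $Z(\tau_*)$ belongs to an equivalent grid that lacks $(ij)$ and has at most $|\E|$ lines. The simple zero and the strict inequalities persist under small changes of all impedances of $\G$.
\end{proof}

A chordless cycle of length at least four lies in one block and has at least two non-adjacent pairs. This gives the following.

\begin{corollary}
A feeder that is radial, or has a chordless cycle of length at least four, is recoverable for almost all impedances. In particular, this holds for every triangle-free feeder.
\end{corollary}

\textbf{Remark:} Two conclusions hold for \emph{all} impedances for which $R$ is irreducible. First, at most $N^3$ topologies fit the data, because each $y_{ij}(\tau)$ has a numerator of degree below $N$. Second, knowing the normalized impedance $r+\ii x$ of one bridge determines the whole grid. Indeed, that line remains a bridge of $\G_\tau$, with impedance $\tau r+\ii x$, which forces $\tau=1$.

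\section{Topology Learning in Polynomial Time}\label{sec:alg}
\subsection{Learning from Cumulants of Bounded Order}
Theorem~\ref{thm:class} uses cumulants whose order grows with $N$. We now lower the order to $6\Delta$, where $\Delta$ bounds the degrees in $\G$. The difficulty is that $N$ planes lie in a space of dimension $N+1$, and planes of adjacent buses can intersect.

Let $\cal L$ be the space of all sums $\sum_kQ_k(s_k,l_k)$, where the $Q_k$ are binary forms of degree $d$. Write $\partial_0=\partial/\partial t_0$.

\begin{theorem}\label{thm:kernel}
Let $d\ge3\Delta$. For almost all impedances,
\[
{\cal K}:=\{Q\in{\cal L}:\partial_0Q=0\}=\spn\{s_1^d,\dots,s_N^d\}.
\]
Moreover, $W_k$ is the set of linear forms $\ell$ with $s_k^{d-1}\ell\in\cal L$.
\end{theorem}
\begin{proof}
\emph{Step 1: position of the planes.} Take a spanning tree rooted at $0$ in which bus $0$ has one child. Let $m^-$ be the parent of $m$, and call $(m\,m^-)$ the line of $m$. We claim that, for almost all impedances, the planes of a set $C$ of buses form a direct sum in two cases:
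\begin{itemize}
\item the lines of the buses in $C$ are pairwise disjoint;
\item $C$ consists of two children of one parent.
\end{itemize}
These are rank conditions on matrices that are rational in the real and imaginary parts of $y$. It suffices to check them at one point.

Set the admittances outside the tree to zero. Give the tree lines impedances $z_m$ with distinct arguments in $[0,\pi/2)$, and recall that $z_0=\ii$. Put $f_0=t_0$. For $m\ge1$, let $f_m$ be the sum of $t_j$ over $m$ and its descendants. The $f_m$ are real coordinates, and
\[
a_m:=s_m+\ii l_m=\sum_{j\text{ on the path from }0\text{ to }m}z_jf_j .
\]
In the first case, go through $C$ in order of depth. The variables $f_m,f_{m^-}$ can give $a_m$ any complex value without changing earlier values. In the second case, let $m,n$ have parent $c$, so that $c\ne0$. The variables $f_m,f_n$ set $a_m-a_n$, and then $f_c,f_{c^-}$ set $a_m$. This proves the claim.

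Say that two buses \emph{touch} if their planes have a nonzero form in common. By the claim, only neighbors in the tree can touch. So no three planes share a nonzero form. If $k$ and $m$ touch, their common form involves $t_0$, because $s_k$ and $s_m$ are independent. Denote it by $\lambda_{km}=\lambda_{mk}$, normalized by $\partial_0\lambda_{km}=1$.

\emph{Step 2: separating one bus.} Fix $k\ge1$. The lines of the tree split into $\Delta$ matchings. At most $2\Delta-2$ other lines meet the line of $k$. Make their buses singleton classes, and group the remaining buses other than $0,k$ by matching. This gives at most $3\Delta-2$ classes, of two kinds.

A \emph{touching} class is a single bus $m$ that touches $k$. Choose a vector $u_m$ at which $W_m$ vanishes and $W_k$ does not. The forms of $W_k$ that vanish at $u_m$ are the multiples of $\lambda_{km}$.

Every other class $C$ is \emph{free}, meaning $W_k\cap\sum_{m\in C}W_m=0$. There is then a vector at which all planes of $C$ vanish, while $(s_k,l_k)$ takes any prescribed value.

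\emph{Step 3: the kernel.} Let $Q=\sum_kQ_k(s_k,l_k)\in\cal K$, and put $G_k=\partial_0\big(Q_k(s_k,l_k)\big)$. Then $\sum_kG_k=0$. Fix $k$, with $n_1$ touching and $n_2$ free classes. Let $\Omega$ be the product of the derivatives along the $n_1$ vectors $u_m$.

Differentiating along one vector for each class removes every term except $G_k$. So all derivatives of order $n_2$ of the binary form $\Omega G_k$ vanish. Its degree $d-1-n_1$ is at least $n_2$, and hence $\Omega G_k=0$.

On binary forms of degree $d-1$, the map $\Omega$ is a composition of $n_1$ surjections, each lowering the dimension by one. Its kernel thus has dimension $n_1$. It contains the $n_1$ powers $\lambda_{km}^{d-1}$, which are independent by Vandermonde's determinant. Therefore
\[
G_k=\sum_m\gamma_{km}\lambda_{km}^{d-1},\qquad
Q_k=\alpha_ks_k^d+\frac1d\sum_m\gamma_{km}\lambda_{km}^d
\]
for some constants $\gamma_{km},\alpha_k$. Summing over $k$ gives
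\[
\sum_{\{i,j\}\text{ touching}}(\gamma_{ij}+\gamma_{ji})\lambda_{ij}^{d-1}=0 .
\]
Fix a touching pair $\{k,m\}$. Differentiate this identity along one vector for each class of $k$ other than $\{m\}$, chosen so that $\lambda_{km}$ does not vanish at it. For touching classes this is automatic, since no three planes share a form. Every other pair contains a bus from one of these classes, so its term is removed. Hence $\gamma_{km}+\gamma_{mk}=0$, and $Q=\sum_k\alpha_ks_k^d$. Conversely, each $s_k^d$ lies in $\cal K$.

Finally, let $s_k^{d-1}\ell\in\cal L$. Subtract a multiple of $l_k$ from $\ell$ so that $\partial_0\ell=0$. Then $s_k^{d-1}\ell$ is a combination of pure powers of the independent forms $s_j$. So $\ell$ is a multiple of $s_k$. The reverse inclusion is immediate.
\end{proof}

Algorithm 1 uses this theorem to find the planes. It then labels them and searches the family $Z(\tau)$.

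\begin{algorithm}[t]
\caption{Topology Learning from Voltage Magnitudes}
\textbf{Input:} Cumulant polynomial $\kappa$ of order $2d$\\
\textbf{Output:} Topology $\G$
\begin{algorithmic}[1]
\State Compute the span $\cal L$ of the derivatives of order $d$ of $\kappa$, and its subspace ${\cal K}={\cal L}\cap\ker\partial_0$.
\State Project a Gaussian random form onto $\cal K$. Let $M_1,M_2$ be its Hessians in $t$ at two Gaussian random points. For each eigenvector $a$ of $M_1M_2^{-1}$, compute the plane $\{\ell:(a^Tt)^{d-1}\ell\in{\cal L}\}$.
\State In each plane take a nonzero form $a^Tt$ free of $t_0$. Label the planes $1,\dots,N$ so as to maximize $\prod_k|a^{(k)}_k|$.
\State Rescale the $a^{(k)}$ to be the columns of a symmetric matrix $R^\circ$ with $R^\circ_{11}=1$.
\State Find the symmetric $X^\circ$ with $X^\circ_{11}=0$ such that $t_0+(X^\circ t)_k$ lies in plane $k$ for all $k$.
\State Write the weights of $(\tau R^\circ+\ii X^\circ)^{-1}$ over the common denominator $\det(\tau R^\circ+\ii X^\circ)$. List $\tau=1$ and all roots with $\re\tau>0$ of the nonzero numerators.
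\State Return the graph with fewest lines over this list.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\G$ satisfy (\ref{eq:cond}), let $d=3\Delta$, and let every $H_k$ be positive definite. For almost all impedances, Algorithm 1 returns $\G$ with probability one. It uses $N^{O(\Delta)}$ arithmetic operations, one eigenproblem of size $N$, and the roots of $O(N^2)$ polynomials of degree below $N$. The same holds for almost all $H_k$, definite or not.
\end{theorem}
\begin{proof}
Consider the bilinear form $(D,D')\mapsto DD'\kappa$ on homogeneous operators of order $d$. By (\ref{eq:cum}) it is a sum of positive semidefinite forms. The kernel of the $k$-th one consists of the operators that annihilate all forms of degree $d$ in $s_k,l_k$. So the kernel of the sum is the annihilator of $\cal L$, and Step 1 computes $\cal L$. This is a condition of maximal rank, so it also holds for almost all $H_k$.

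By Theorem~\ref{thm:kernel}, the form in Step 2 is $\sum_k\alpha_ks_k^d$, almost surely with all $\alpha_k\ne0$. Its Hessian is $d(d-1)R\diag(\alpha_ks_k^{d-2})R$. Almost surely $M_1M_2^{-1}$ has simple eigenvalues, and its eigenvectors are the columns of $R$. So Step 2 finds the planes $W_k$.

Since $R_{ij}^2<R_{ii}R_{jj}$ for $i\ne j$, the true labelling is the unique optimum of the assignment problem in Step 3. All entries of $R$ are nonzero, so Steps 4 and 5 are linear systems with unique solutions $R^\circ=\alpha R$ and $X^\circ=X+\beta R$, where $\alpha>0$. Thus Step 6 works with the family $Z(\tau)$, reparametrized.

If all blocks have at most three buses, every member of the family has topology $\G$. If $\delta(\G)\ge2$, the weight of a pair in $\widehat\E\setminus\E$ vanishes at the true member. For almost all impedances this weight is not identically zero in $\tau$, because $F_f\not\equiv0$. So the true member is listed. By Theorem~\ref{thm:list}(b), every other topology in the list has more lines.
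\end{proof}

\textbf{Note:} The output is stable under small errors in $\kappa$. Fix the random choices. The exact run decides finitely many times whether a singular value, a coefficient, the real part of a root, or a weight is zero. Between these decisions every step is continuous, if linear systems are solved by least squares. Hence, for any sufficiently small tolerance in the zero tests, all inputs close enough to $\kappa$ give $\G$. In particular, empirical cumulants from i.i.d.\ samples almost surely give $\G$ from some sample size on. We do not bound this size in general.

\subsection{Learning from Sparse Switching}
When readings are frequent, few loads change between two of them. Taking differences of consecutive readings as samples, we can then replace Steps 1 and 2 and obtain an explicit sample bound for any degree.

\begin{theorem}\label{thm:switch}
Let $\G$ satisfy (\ref{eq:cond}), and let the samples be independent and noiseless. Suppose each bus is independently active with probability in $[c_1/N,c_2/N]$, where $0<c_1\le c_2\le N/2$. Suppose $(p_k,q_k)$ has a density when bus $k$ is active, and is zero otherwise. For almost all impedances,
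\[
n=3\big\lceil c_1^{-1}e^{2c_2}N\log(3N/\varepsilon)\big\rceil
\]
samples determine $\G$ with probability at least $1-\varepsilon$. The number of arithmetic operations and root computations is polynomial in $N$ and $n$.
\end{theorem}
\begin{proof}
View each sample as the linear form (\ref{eq:form}). Given its active buses, it has a density on the sum of their planes. Three subspaces, each of dimension at least two, contain independent representatives unless all three equal one plane. So, almost surely, three nonzero samples are dependent exactly when the same single bus $k$ is active in all three. They then span $W_k$.

Bus $k$ is the only active bus with probability at least $c_1e^{-2c_2}/N$. Split the samples into three equal batches. By a union bound, with probability at least $1-\varepsilon$ this happens for every bus in every batch. Testing all triples then gives all planes. Steps 3--7 return $\G$ as in Theorem~\ref{thm:alg}.
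\end{proof}

\section{Worked Examples}\label{sec:ex}
\textbf{A tie line that magnitudes cannot detect}: Consider a ring made of two paths from bus $0$ to bus $j$, each with at least two lines. On each path all lines are identical. The total impedances of the paths are $1$ and $1+\ii$, so $Z_{jj}=(3+\ii)/5$.

At an interior bus $m$ of a path, (\ref{eq:sub}) gives $c_m(\xi)=\lambda c_m(\sigma)$ for a scalar $\lambda$. By (\ref{eq:col}) and (\ref{eq:F}), $y_{mn}(\tau)=(1-\lambda)\xi_{mn}$ for every $n\neq m$. So $m$ gains no line, and its lines get impedance $\tau r+\ii x$. The only possible new line is $(0j)$. Its admittance follows from $Z(\tau)_{jj}$:
\[
y_{0j}(\tau)=\frac5{3\tau+\ii}-\frac1\tau-\frac1{\tau+\ii}=\frac{1-\tau^2}{\tau(\tau+\ii)(3\tau+\ii)} .
\]
At $\tau=2/3$ we obtain a ring with path impedances $2/3$ and $2/3+\ii$, and a tie line of impedance $(2+16\ii)/5$. With injections $(3p/2,q)$, this grid has exactly the magnitudes of the plain ring with injections $(p,q)$.

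The paths can be arbitrarily long. So no bound on cycle length can extend the guarantees of \cite{src} to magnitudes for all impedances. The example also shows that `almost all' cannot be removed from Theorem~\ref{thm:main}.

\textbf{The IEEE 14-bus graph}: This graph has triangles, and thresholding leaves a residual error on it in \cite{src}. Take its bus 1 as the substation. It has one feeder, one bridge, and one further block with 13 buses and 19 lines. Hence $\delta=78-19=59$, and the graph is recoverable from magnitudes for almost all admissible impedances.

\section{Conclusion}\label{sec:end}
With rich independent injections, discarding the phase angles generically costs one complex parameter per feeder. Changing that parameter can delete a true line only by completing every block up to that line. Magnitudes therefore identify the topology as the sparsest explanation, apart from an explicit class of nearly complete graphs, and it can be computed in polynomial time for bounded degree.

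Three questions remain open. The first is whether the covariance of magnitudes suffices, as purely Gaussian injections would require. The second is the analogue of Theorem~\ref{thm:main} when lines come from a few fixed conductor types and only their lengths are generic. The third is whether polynomially many noisy samples suffice when switching is not sparse.

\end{document}
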